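# How small can the second-order risk of average derivative estimators be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of the density-weighted average derivative have mean squared error $Q_1/n$ plus a second-order term. We study the minimax order of this term. The compactly supported density of the $d$ regressors and its product with the regression function have known smoothness $s>1+d/4$. The conditional variance is bounded but need not be smooth. For $s\le 1+d/2$ the minimax order is $r_n=n^{-4(2s-1)/(4s+d)}$. For $s>1+d/2$ the best order among estimators linear in the responses is only $n^{-(2s+d)/(s+d+1)}$. A nonlinear correction then restores the order $r_n$, provided the response has bounded conditional moments of order $\max\{4,\,1+2s/(d+2)\}$. No estimator has a smaller worst-case order.

## 1. Average derivatives beyond the first order

Let $X\in R^d$ have density $f$, and let $m(x)$ and $\sigma^2(x)$ be the conditional mean and variance of a response $Y$. The density-weighted average derivative is

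$$\delta=\int m'(x)f^2(x)\,dx=-2E(Yf'(X)),\tag{1.1}$$

where a prime denotes the gradient. In a single-index model $\delta$ is proportional to the vector of index coefficients [Powell, Stock, and Stoker (1989)]. Many estimators of $\delta$ share the same first-order risk, so a choice among them has to rest on the next term.

Härdle and Tsybakov (1993) computed this term for the kernel estimator $\hat\delta_n$ with bandwidth $h$ and a kernel of order $k$. They assume that $f$ is compactly supported, that $f$ and $m$ have $k+1$ continuous derivatives, and that $\sigma^2$ is bounded. Their theorem gives

$$E|\hat\delta_n-\delta|^2=\frac{Q_1}{n}+\frac{Q_2}{n^2h^{d+2}}+Q_3h^{2k}+O\Big(\frac{h^k}{n}\Big)+\text{smaller terms}.\tag{1.2}$$

When $Q_2,Q_3>0$, the best bandwidth leaves a second-order term of order $n^{-4k/(2k+d+2)}$.

Powell and Stoker (1996) and Cattaneo, Crump, and Jansson (2010) extended this expansion and based bandwidth selectors on it. Edgeworth expansions are due to Nishiyama and Robinson (2000) and Cattaneo, Farrell, Jansson, and Masini (2024). Newey, Hsieh, and Robins (2004) showed that twicing kernels and series estimators have a smaller bias, and Newey and Robins (2018) obtained fast remainder rates for related functionals. These results concern particular estimators. Second-order optimality among all estimators was established for partial linear models by Golubev and Härdle (2000) and for a shift model by Dalalyan, Golubev, and Tsybakov (2006). The latter authors point out that the analysis behind (1.2) does not address this question.

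We address it here, without assuming any smoothness of $\sigma^2$. Once the bias has been reduced, the remainder $O(h^k/n)$ in (1.2) can dominate. We show that for $k>d/2$ its effect cannot be avoided by any estimator linear in $Y_1,\dots,Y_n$. Under a moment condition we then construct a nonlinear estimator that avoids it, and we prove a matching lower bound for all estimators. To our knowledge these three results are new.

Section 2 defines the estimators and states the Theorem, which is proved in section 3. The appendix contains four lemmas.

## 2. The optimal second-order term

We observe independent copies $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, of a pair with law $P$. After a change of scale, the support of $f$ lies in the interior of $[0,1]^d$, and we regard functions on this cube as periodic.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2([0,1]^d)$, and let $|\cdot|$ be the Euclidean norm. Let $e_\nu$, $\nu\in Z^d$, be the real orthonormal trigonometric basis, with $e_\nu,e_{-\nu}$ the cosine and sine of frequency $\nu$. The Sobolev space $H^s$ has norm $\|v\|_s^2=\sum_\nu(1+|\nu|)^{2s}\langle v,e_\nu\rangle^2$.

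Put $g=mf$, so that $\delta=-2\int gf'$. The influence function and the leading constant are

$$\psi(x,y)=2\big(g'(x)-yf'(x)\big)-2\delta,\qquad Q_1=E|\psi(Z_1)|^2 .$$

For smooth $m$ this is the constant of (1.2),

$$Q_1=4\big[E|f(X)m'(X)|^2-|\delta|^2+E(\sigma^2(X)|f'(X)|^2)\big].$$

The second-order risk of an estimator $T$ is

$$\mathcal R(T,P)=E|T-\delta|^2-Q_1/n .$$

Fix $s>1+d/4$, $q\ge2$ and $L\ge 2$. Let $\mathcal P_q$ be the class of laws satisfying:

**(A1)** $\sup f\le L$, $\|f\|_s\le L$ and $\|g\|_s\le L$.

**(A2)** $E(|Y|^q\mid X)\le L^q$.

Every law covered by (1.2) belongs to such a class with $s=k+1$ and $q=2$, provided $k>d/4$. For the lower bounds, $L$ must not be too small:

**(A3)** There are a $C^\infty$ density $f_0$, supported inside the cube, and a periodic $C^\infty$ function $m_0$ with values in $(0,1)$, such that $f_0$ and $g_0=m_0f_0$ satisfy (A1) with strict inequalities.

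We call $T$ *linear* if

$$T=W_0+\frac1n\sum_{i=1}^nW_iY_i,\tag{2.1}$$

where the vectors $W_i$ are arbitrary measurable functions of $X_1,\dots,X_n$. This includes $\hat\delta_n$ with any kernel and any bandwidth chosen without using the responses.

We define our estimators for the first coordinate of $\delta$; the others are treated alike. Put $D=-2\,\partial/\partial x_1$ and $t=s-1$. Let $\Pi_N$ be the projection on the span of $\{e_\nu:|\nu|\le N\}$, let $K_N(x-z)$ be its kernel, and put $\Pi_N^\perp=I-\Pi_N$. The first estimator is linear:

$$T_N=\frac1{n(n-1)}\sum_{i\ne j}Y_i\,(DK_N)(X_i-X_j).\tag{2.2}$$

The second estimator is needed only for $s>1+d/2$. Set

$$N=n^{2/(4s+d)},\qquad M=N^{1+d/2},\qquad J=\lceil\log_2N\rceil,$$

$$N_j=2^jN,\qquad \lambda_j=N^{d-2t}2^{4tj},\qquad \eta_j=c_0N^{-d/2}2^{-tj},\tag{2.3}$$

where $c_0\in(0,1]$ is a constant. For $1\le j\le J$ let $\Delta_j=\Pi_{N_j}-\Pi_{N_{j-1}}$, let $\mathcal E_j$ be its range, and put

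$$\kappa_j(x)=\sum_{N_{j-1}<|\nu|\le N_j}e_\nu(x)e_\nu\in\mathcal E_j .$$

Let $\mathcal H$ be the Hilbert space of sequences $b=(b_0,b_1,\dots)$ in $H^t$ with $\|b\|_{\mathcal H}^2=\sum_l\|b_l\|_t^2<\infty$. For $b\in\mathcal H$ define

$$\Phi_b(x,y)=y^2\,\mathbf 1(|y|\le M)\sum_{l\ge0}\Big(\frac y{2M}\Big)^lb_l(x).$$

Take disjoint subsamples $I_1,I_2,I_3$ of size $n_0=\lfloor n/3\rfloor$, and put

$$\hat w_j=\frac1{n_0}\sum_{i\in I_1}D[\kappa_j(X_i)],\qquad \hat w=\frac1{n_0}\sum_{i\in I_1}(DK_N)(\cdot-X_i),\qquad \hat\beta=(\hat w,0,0,\dots),$$

$$\hat g_j=\frac1{n_0}\sum_{i\in I_2}Y_i\kappa_j(X_i),\qquad \hat A_jb=\frac1{n_0}\sum_{i\in I_3}\Phi_b(Z_i)\kappa_j(X_i).$$

With $T_N$ computed from the whole sample, the corrected estimator is

$$\tilde\delta_n=T_N+\sum_{j=1}^J\langle\hat A_j\hat b_j,\hat g_j\rangle,\qquad \hat b_j=\arg\min_{b\in\mathcal H}\big\{\|\hat w_j-\hat A_jb\|^2+\lambda_j\|b+\eta_j\hat\beta\|^2_{\mathcal H}\big\}.\tag{2.4}$$

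Below, $\asymp$ means that the ratio of the two sides lies between positive constants for all large $n$.

**Theorem.** *Let $d\ge1$, $s>1+d/4$ and $q\ge2$, and assume (A3). Put*

$$r_n=n^{-4(2s-1)/(4s+d)},\qquad \ell_n=n^{-(2s+d)/(s+d+1)},$$

*so that $\ell_n/r_n\to\infty$ if and only if $s>1+d/2$.*

*(i) Among linear estimators,*

$$\inf_{T\ \mathrm{linear}}\ \sup_{P\in\mathcal P_q}\mathcal R(T,P)\asymp\max(r_n,\ell_n).$$

*This order is attained by $T_N$ with $N=n^{1/\min(s+d+1,\,2s+d/2)}$.*

*(ii) Suppose that $s\le1+d/2$, or that $q\ge\max\{4,\,1+2s/(d+2)\}$. Then, among all estimators,*

$$\inf_T\ \sup_{P\in\mathcal P_q}\mathcal R(T,P)\asymp r_n .$$

*For $s>1+d/2$ this order is attained by $\tilde\delta_n$, with a small enough $c_0$ depending only on $d,s,q,L$.*

*The lower bounds hold for every $q\ge 2$. They remain true if the supremum is restricted to laws with $|Y|\le2$ and with $(f,g)$ in any fixed $H^s$-neighborhood of $(f_0,g_0)$. The lower bound of order $r_n$ holds even for binary $Y$.*

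*Comparison with (1.2).* Take $s=k+1$, where $k$ is the smallest even number exceeding $(d+2)/2$, as Härdle and Tsybakov recommend. Then $1+2s/(d+2)\le4$, so four conditional moments suffice in every dimension. The second-order term has order $n^{-a}$ with the following exponents $a$.

| $d$ | $k$ | Expansion (1.2) | Best linear estimator | Best estimator ($q=4$) |
|---|---|---|---|---|
| 1 | 2 | 8/7 | 7/5 | 20/13 |
| 2 | 4 | 4/3 | 3/2 | 18/11 |
| 4 | 4 | 8/7 | 7/5 | 3/2 |

For integer $s$, the laws used in our lower bounds have $(f,m)$ close to $(f_0,m_0)$ in $C^s$. The same orders are therefore optimal when smoothness is expressed through bounded continuous derivatives of $f$ and $m$.

*The role of the correction.* The obstacle for $T_N$ is the correlation between the high frequencies of $f'$ and those of $\sigma^2ff'$. As in Cragg (1983) and Robinson (1987), we use estimated second moments to modify the weights on the responses. At the present accuracy this creates a new covariance involving the third conditional moment. Correcting that one involves the fourth moment, and so on. The family $\{\Phi_b\}$ is closed under multiplication by the coordinates of $\psi$, which lets (2.4) handle all these terms together.

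*What remains open.* The Theorem gives orders, not exact constants, and the estimators do not adapt to $s$ or $L$. If $s>1+d/2$ and the moment condition in (ii) fails, we show only that the minimax order lies between $r_n$ and $\ell_n$.

## 3. Proof of the Theorem

Constants $C,c>0$ do not depend on $n$, $j$, $P$, $T$ or $c_0$. For operators, $\|\cdot\|$ is the operator norm. We use the bound $\|\Pi_N^\perp v\|\le N^{-a}\|v\|_a$ for $a\geq 0$. For $t>d/2$ we also use the standard inequalities

$$\sup|v|\le C\|v\|_t,\qquad\|v_1v_2\|_t\le C\|v_1\|_t\|v_2\|_t .\tag{3.1}$$

*Upper bound in (i).* Since $\mathcal R$ is a sum over coordinates, it suffices to treat the first. In both upper bounds, $\delta$, $\psi$ and $\mathcal R$ refer to this coordinate. Write

$$w=Df,\qquad u=-Dg-2\delta,\qquad \mu(x)=f(x)E(Y^2\mid X=x),$$

so that $\psi(x,y)=w(x)y+u(x)$. Put

$$\dot f=fE(\psi\mid X=\cdot)=gw+fu,\qquad \dot g=fE(\psi Y\mid X=\cdot)=\mu w+gu .$$

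The functions $f,g,\mu$ are bounded by $C$, and so are the norms $\|w\|_t$, $\|u\|_t$, $\|\dot f\|$ and $\|\dot g\|$.

For a random scalar, vector or operator $U$, define

$$\Gamma(U)=E\Big[U\sum_{i=1}^n\psi(Z_i)\Big].$$

With $\bar\psi=n^{-1}\sum_i\psi(Z_i)$ and $U=T-\delta-\bar\psi$, we have the identity

$$\mathcal R(T,P)=\frac2n\Gamma(U)+EU^2.\tag{3.2}$$

Lemma 1 now gives

$$|\mathcal R(T_N,P)|\le C\big(N^{1-s}/n+N^{2-4s}+N^{d+2}/n^2\big).$$

For the $N$ specified in (i), the last term is the largest and equals $\max(r_n,\ell_n)$. This also proves the upper bound in (ii) for $s\le1+d/2$.

*Upper bound in (ii).* Let $t>d/2$, take the parameters (2.3), and put

$$\rho=nr_n=N^{d+2}/n=N^{d/2-2t}.$$

By (3.1), $\|\dot f\|_t\le C$. Let $\beta=E\hat\beta=(\Pi_Nw,0,\dots)$ and

$$R_j=\lambda_j(\hat A_j\hat A_j^*+\lambda_jI)^{-1}.$$

This is an operator on $\mathcal E_j$ with $0\le R_j\le I$. Solving (2.4), we find

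$$v_j:=\hat A_j\hat b_j=(I-R_j)\hat w_j-\eta_jR_j\hat A_j\hat\beta.\tag{3.3}$$

Put $U_N=T_N-\delta-\bar\psi$ and

$$S=\sum_j\langle v_j,\hat g_j\rangle,\qquad G=\sum_j\eta_jE\|R_j^{1/2}\hat A_j\beta\|^2 .$$

We shall prove that

$$\Gamma(U_N+S)\le-\tfrac12G+C\rho/c_0,\tag{3.4}$$

$$ES^2\le Cr_n+Cc_0G/n.\tag{3.5}$$

Together with (3.2) and Lemma 1, these inequalities give

$$\mathcal R(\tilde\delta_n,P)\le Cr_n/c_0-(1-Cc_0)G/n,$$

and the upper bound follows for a fixed $c_0\le 1/C$.

Consider (3.4). If $U_1$ and $U_2$ depend on disjoint subsamples, then for any continuous bilinear product

$$\Gamma(U_1U_2)=\Gamma(U_1)\,EU_2+(EU_1)\,\Gamma(U_2).\tag{3.6}$$

Also $E\hat g_j=\Delta_jg$, $E\hat w_j=\Delta_jw$, and

$$\Gamma(\hat g_j)=\Delta_j\dot g,\qquad\Gamma(\hat w_j)=\Delta_jD\dot f,\qquad\Gamma(\hat\beta)=(\Pi_ND\dot f,0,\dots).$$

Lemma 1, (3.3) and (3.6) therefore yield $\Gamma(U_N+S)=V_1+V_2+V_3$, where

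$$V_1=\langle\dot f,\Pi_N^\perp Dg\rangle-\langle\dot g,\Pi_{N_J}^\perp w\rangle,\qquad V_2=\sum_j\langle\Gamma(v_j),\Delta_jg\rangle,$$

$$V_3=-\sum_jE\big\langle R_j(\Delta_jw+\eta_j\hat A_j\beta),\Delta_j\dot g\big\rangle .$$

Since $\dot f$, $Dg$ and $w$ are bounded in $H^t$ and $N_J\ge N^2$, we have $|V_1|\le CN^{-2t}\le C\rho$.

For $V_2$, apply (3.6) again:

$$\Gamma(v_j)=(I-ER_j)\Delta_jD\dot f-\Gamma(R_j)\Delta_jw-\eta_j\Gamma(R_j\hat A_j)\beta-\eta_jE(R_j\hat A_j)\Gamma(\hat\beta).$$

Here $\|\beta\|_{\mathcal H}\le C$ and $\|\Gamma(\hat\beta)\|_{\mathcal H}\le CN\le CM$. By Lemma 3,

$$\|\Gamma(v_j)\|\le C\big(N_j^{1-t}+MN_j^{-t}+M\eta_j\lambda_j^{1/2}\big).$$

Now $\|\Delta_jg\|\le CN_j^{-t-1}$, $\eta_j\lambda_j^{1/2}\le N^{-t}2^{tj}$ and $MN^{-2t-1}=\rho$. Hence

$$|V_2|\le C\rho\sum_j(2^{-2tj}+2^{-j})\le C\rho .$$

For $V_3$ we use the elementary inequality

$$-\langle y+\eta x,\,x+z\rangle\le-\tfrac12\eta\|x\|^2+2\|y\|^2/\eta+2\eta\|z\|^2 .$$

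Take $\eta=\eta_j$, $x=R_j^{1/2}\hat A_j\beta$, $y=R_j^{1/2}\Delta_jw$ and $z=R_j^{1/2}(\Delta_j\dot g-\hat A_j\beta)$. Then

$$V_3\le-\tfrac12G+C\sum_jN_j^{-2t}/\eta_j+2\sum_j\eta_jE\|\Delta_j\dot g-\hat A_j\beta\|^2 .$$

The first sum is at most $C\rho/c_0$, and the second is at most $C\rho$ by (A.3). This proves (3.4).

Consider (3.5). With $v=\sum_jv_j$ we have $S=n_0^{-1}\sum_{i\in I_2}Y_iv(X_i)$, and $v$ is independent of the subsample $I_2$. Thus

$$ES^2\le E\langle v,g\rangle^2+CE\|v\|^2/n.\tag{3.7}$$

Split $v=v^{(1)}-v^{(2)}$, where $v^{(1)}=\sum_j(I-R_j)\hat w_j$, and put $\bar g=\sum_j(I-R_j)\Delta_jg$. Then

$$\langle v^{(1)},g\rangle=-n_0^{-1}\sum_{i\in I_1}D\bar g(X_i).$$

Given the subsample $I_3$, this variable has mean $\langle w,\bar g\rangle$, which is bounded in absolute value by $\|\Pi_N^\perp w\|\|\Pi_N^\perp g\|\le CN^{1-2s}$. Its conditional variance is at most

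$$Cn^{-1}\sum_jN_j^2\|\Delta_jg\|^2\le CN^{-2t}/n.$$

So $E\langle v^{(1)},g\rangle^2\le Cr_n$.

For a unit vector $e\in\mathcal E_j$ we have $\operatorname{var}\langle\hat w_j,e\rangle\le C\|De\|^2/n\le CN_j^2/n$. The spaces $\mathcal E_j$ are orthogonal, so (A.2) gives

$$E\|v^{(1)}\|^2\le\|\Pi_N^\perp w\|^2+\frac Cn\sum_jN_j^2E\operatorname{tr}(I-R_j)\le C\rho .$$

Hence $v^{(1)}$ contributes at most $Cr_n$ to (3.7).

Since $\|\Pi_N^\perp g\|^2\le CN^{-2s}=CN^{d/2}/n$, the contribution of $v^{(2)}$ is at most $CN^{d/2}E\|v^{(2)}\|^2/n$. From $R_j^2\le R_j\le I$ and (A.4),

$$E\|v^{(2)}\|^2=\sum_j\eta_j^2E\|R_j\hat A_j\hat\beta\|^2\le2c_0N^{-d/2}G+CN^{-d}\rho .$$

This proves (3.5).

*A prior for the lower bounds.* Again let $N=n^{2/(4s+d)}$, now for any $s>1+d/4$. The prior has a smooth part, which accounts for $Q_1/n$, and an oscillating part of the kind used by Bickel and Ritov (1988) and Birgé and Massart (1995).

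Put $N_*=N^{1/(4d+4)}$, and fix an integer $\alpha\ge(4d+4)s$ and a small $\epsilon>0$. For $i=1,2$ and $|\nu|\le N_*$, let the $\theta_{i\nu}$ be independent. Each is $\epsilon(1+|\nu|)^{-\alpha}$ times a variable with density $\cos^2(\pi x/2)$ on $[-1,1]$. Define

$$m_\theta=m_0+\sum_\nu\theta_{1\nu}e_\nu,\qquad f_\theta\propto f_0\exp\Big(\sum_\nu\theta_{2\nu}e_\nu\Big),\qquad g_\theta=m_\theta f_\theta,$$

with $\int f_\theta=1$. These functions are within $C\epsilon$ of $m_0,f_0,g_0$ in $C^{\alpha-d-1}$.

Choose a closed cube $\Omega$ on which $f_0>0$ and $f_0'\ne0$. For $0<h\le1/N$, place in $\Omega$ disjoint cubes $\Omega_\iota=x_\iota+h(0,1)^d$, their number being of order $h^{-d}$. Take a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$, and put $\varphi_1=\partial\varphi/\partial x_1$. With independent fair signs $\xi_\iota$ and $\zeta$, independent of $\theta$, set

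$$f_\xi(x)=\epsilon h^s\sum_\iota\xi_\iota\varphi\Big(\frac{x-x_\iota}h\Big),\qquad g_\xi(x)=\epsilon h^s\sum_\iota\xi_\iota\varphi_1\Big(\frac{x-x_\iota}h\Big).$$

Let $P$ be the law with binary $Y$ given by $f=f_\theta+f_\xi$ and $g=g_\theta+\zeta g_\xi$. Let $P_\theta$, $\delta_\theta$ and $\psi_\theta$ correspond in the same way to $(f_\theta,g_\theta)$.

Derivatives of order $l$ of $f_\xi$ and $g_\xi$ are $O(\epsilon h^{s-l})$, so by interpolation their $H^s$ norms are $O(\epsilon)$. For small $\epsilon$, therefore, $P$ lies in $\mathcal P_q$ and in the prescribed neighborhood. Moreover $f\ge c$ on $\Omega$, and $c\le m\le1-c$.

From now on constants may depend on $f_0$, $m_0$ and, except where it is displayed, on $\epsilon$. Write $\mathbb E$ for expectation over the prior and the data. We need only consider estimators with finite maximal risk. For these, Lemma 4 states that

$$\mathbb E|T-\delta-\bar\psi|^2\le2\,\mathbb E\mathcal R(T,P)+CN^{-d/2}r_n .\tag{3.8}$$

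*Lower bound in (ii).* Take $h=1/N$ and consider first coordinates. Since $\delta=\langle g,Df\rangle$ is bilinear,

$$\delta=\delta_\theta+E_P\psi_\theta+\zeta\gamma,\qquad\gamma=\langle g_\xi,Df_\xi\rangle .$$

The number $\gamma$ does not depend on $\xi$, and $\gamma^2\ge ch^{4s-2}=cr_n$.

We have $|\psi-\psi_\theta|\le Ch^t$. So the centered variable $\bar\psi-\bar\psi_\theta+E_P\psi_\theta$ has variance at most $Ch^{2t}/n=o(r_n)$. Put $U=T-\delta_\theta-\bar\psi_\theta$, a function of $\theta$ and the data only. Then (3.8) gives

$$\mathbb E(U-\zeta\gamma)^2\le4\,\mathbb E\mathcal R(T,P)+o(r_n).\tag{3.9}$$

Fix $\theta$, and let $\bar P_\zeta$ be the average of $P^n$ over $\xi$. With $\tilde\xi$ an independent copy of $\xi$,

$$1+\chi^2(\bar P_\zeta,P_\theta^n)=E\Big(1+\sum_\iota\xi_\iota\tilde\xi_\iota c_\iota\Big)^n\le\exp\Big(\frac{n^2}2\sum_\iota c_\iota^2\Big)\le e^{C\epsilon^4}.$$

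Here $c_\iota\le C\epsilon^2h^{2s+d}$ is the contribution of $\Omega_\iota$ to $\chi^2(P,P_\theta)$, and we used $n^2h^{4s+d}=1$. For small $\epsilon$ it follows that $\int\min(d\bar P_{+1},d\bar P_{-1})\ge1/2$.

Since $(U-\gamma)^2+(U+\gamma)^2\ge2\gamma^2$, the left side of (3.9) is at least $\gamma^2/2$. Thus $\mathbb E\mathcal R(T,P)\ge cr_n$ for large $n$.

*Lower bound in (i).* It remains to prove the bound $c\ell_n$ for $s>1+d/2$. Take $h=n^{-1/(s+d+1)}\le1/N$, so that

$$nh^{2s+d}=h^t=n\ell_n.$$

Let $T$ have the form (2.1), and let $\mathcal R^*$ be its maximal second-order risk over the restricted class. Put $\varrho=n\max(\mathcal R^*,0)+nr_n$. Since $r_n=o(\ell_n)$, it suffices to show that $\varrho\ge ch^t$.

In this step $w=-2f'$ is a vector. Define

$$B(x)=\frac1n\sum_{i=1}^nE(W_i\mid X_i=x)-w(x),\qquad V(x)=\frac1n\sum_{i=1}^nE\big(|W_i-w(x)|^2\mid X_i=x\big).$$

Then $|B|^2\le V$. Conditioning on the design shows that $E|T-\delta-\bar\psi|^2\ge n^{-1}\int V\sigma^2f$. So (3.8) gives

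$$\mathbb E\int_\Omega V\le C\varrho .\tag{3.10}$$

Next replace $Y$ by $m(X)+\tau(X)(Y-m(X))$, where $\tau>0$ and

$$\tau^2=1+\tfrac12\operatorname{sign}(V+2w\cdot B).$$

The new law has the same $f$ and $g$, and $|Y|\le2$. Because $T$ is linear, its second-order risk under the new law is

$$\mathcal R(T,P)+\frac1{2n}\int|V+2w\cdot B|\,\sigma^2f .$$

This is at most $\mathcal R^*$, while $\mathbb E\mathcal R(T,P)\ge-Cr_n$ by (3.8). Using (3.10), we obtain

$$\mathbb E\int_\Omega|w\cdot B|\le C\varrho .\tag{3.11}$$

Thus the weights estimate $w$ with small variance and, in the direction of $w$, with very small bias. We finish with a bias–variance argument in the manner of Low (1995) and Derumigny and Schmidt-Hieber (2023).

For $x\in\Omega_\iota$, let a superscript $\circ$ mark quantities computed after reversing the sign $\xi_\iota$. The $\chi^2$-divergence between the two laws of $n-1$ design points is at most $(1+Ch^{2s+d})^n-1\le Ch^t$. By the Cauchy–Schwarz inequality,

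$$|(B+w)-(B^\circ+w^\circ)|^2\le Ch^tV .$$

We also have $|w-w^\circ|\le Ch^t$ and

$$w\cdot(w-w^\circ)=-w\cdot B+w^\circ\cdot B^\circ+(w-w^\circ)\cdot B^\circ+w\cdot[(B+w)-(B^\circ+w^\circ)].$$

Reversing a sign preserves the prior. Hence (3.10) and (3.11) imply

$$\sum_\iota\mathbb E\int_{\Omega_\iota}|w\cdot(w-w^\circ)|\le C\big(\varrho+\sqrt{h^t\varrho}\big).\tag{3.12}$$

On $\Omega_\iota$ we have $w-w^\circ=-4\epsilon\xi_\iota h^t\varphi'((x-x_\iota)/h)$. Also $w=-2f_\theta'(x_\iota)+o(1)$ uniformly, with $|f'_\theta(x_\iota)|\ge c$. Since $\varphi$ is nonzero and compactly supported, $\min_{|e|=1}\int|e\cdot\varphi'|>0$. So the left side of (3.12) is at least $ch^t$. This forces $\varrho\ge ch^t$ and completes the proof. ∎

## Appendix

Lemmas 1–3 use the one-coordinate notation of the upper bounds. Lemma 1 is a standard calculation for projection estimators; compare Laurent (1996) and Newey, Hsieh, and Robins (2004).

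**Lemma 1.** *Under (A1) and (A2), for every $N\ge1$ the variable $U_N=T_N-\delta-\bar\psi$ satisfies*

$$EU_N^2\le C(N^{2-4s}+N^{d+2}/n^2),\qquad\Gamma(U_N)=-\langle\dot g,\Pi_N^\perp w\rangle+\langle\dot f,\Pi_N^\perp Dg\rangle .$$

*Proof.* We have $ET_N=\langle g,\Pi_Nw\rangle$, so

$$|ET_N-\delta|=|\langle\Pi_N^\perp g,\Pi_N^\perp w\rangle|\le CN^{1-2s}.$$

Since $DK_N$ is odd, the linear term in the Hoeffding decomposition of $T_N$ is the sample mean of

$$\psi_N(x,y)=y\,\Pi_Nw(x)-\Pi_NDg(x)-2ET_N .$$

Up to an additive constant, $\psi_N-\psi=-y\,\Pi_N^\perp w+\Pi_N^\perp Dg$. The sample mean of this difference has variance at most $CN^{2-2s}/n\le C(N^{2-4s}+N^2/n^2)$.

The degenerate term has variance at most $Cn^{-2}\|DK_N\|^2\le CN^{d+2}/n^2$ and is uncorrelated with $\bar\psi$. This proves the first claim. It also shows that $\Gamma(U_N)=E[\psi(\psi_N-\psi)]$, which gives the second. ∎

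In the next two lemmas we assume (A1), (A2), $t>d/2$ and $q\ge\max\{4,1+2s/(d+2)\}$, and we use the parameters (2.3). Put $A_j=E\hat A_j$, and let $a_j(z)$ be the rank-one operator $b\mapsto\Phi_b(z)\kappa_j(x)$. By (3.1), $|\Phi_b(z)|\le Cy^2\|b\|_{\mathcal H}$, and $\|\kappa_j(x)\|^2\le CN_j^d$. In Hilbert–Schmidt norm this gives

$$E\|a_j(Z_1)\|_{HS}^2\le CN_j^d,\qquad E\|\hat A_j-A_j\|_{HS}^2\le C\frac{N_j^d}n=C\lambda_jN^{-2-d/2}2^{(d-4t)j}.\tag{A.1}$$

In particular $N_j^d/n\le\lambda_j$.

**Lemma 2.** *We have*

$$\sum_jN_j^2\,E\operatorname{tr}(I-R_j)\le CN^{d+2},\tag{A.2}$$

$$\sum_j\eta_jE\|\Delta_j\dot g-\hat A_j\beta\|^2\le C\rho,\tag{A.3}$$

$$\sum_j\eta_j^2E\|\hat A_j(\hat\beta-\beta)\|^2\le CN^{-d}\rho.\tag{A.4}$$

*Proof.* Let $b^{l\nu}$ be the sequence whose only nonzero entry is $(1+|\nu|)^{-t}e_\nu$, in place $l$. These sequences form an orthonormal basis of $\mathcal H$. Since $A_jb=\Delta_j[fE(\Phi_b\mid X=\cdot)]$,

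$$\|A_jb^{l\nu}\|\le C2^{-l}(1+|\nu|)^{-t}.$$

The operator $\hat A_j^*\hat A_j(\hat A_j^*\hat A_j+\lambda_jI)^{-1}$ has the same trace as $I-R_j$. It is dominated both by $I$ and by $\hat A_j^*\hat A_j/\lambda_j$. Therefore

$$\operatorname{tr}(I-R_j)\le\sum_{l,\nu}\min\big\{1,\,2\|A_jb^{l\nu}\|^2/\lambda_j\big\}+2\|\hat A_j-A_j\|_{HS}^2/\lambda_j .$$

As $2t>d$, we have $\sum_\nu\min\{1,x(1+|\nu|)^{-2t}\}\le Cx^{d/(2t)}$ for all $x>0$. So the double sum is at most $C\lambda_j^{-d/(2t)}$. With (A.1),

$$N_j^2E\operatorname{tr}(I-R_j)\le CN^{d+2-d^2/(2t)}2^{(2-2d)j}+CN^{-d/2}2^{(2+d-4t)j}.$$

Now $2-2d\le0$, $2+d-4t\le1$ and $2^J\le2N$. Summing over $j$ proves (A.2).

Put $\mu_M=fE(Y^2\mathbf 1(|Y|\le M)\mid X=\cdot)$. The condition on $q$ gives $0\le\mu-\mu_M\le CM^{2-q}\le CN^{d/2-t}$. Also $\|gu\|_t\le C$ by (3.1). Hence

$$\Delta_j\dot g-A_j\beta=\Delta_j\big[(\mu-\mu_M)w+\mu_M\Pi_N^\perp w+gu\big]$$

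has norm at most $CN^{d/2-t}$. By (A.1) and $d-t<d/2$, the sum in (A.3) is at most

$$C\sum_j\eta_j(N^{d-2t}+N_j^d/n)\le C\rho+CN^d/n\le C\rho .$$

Finally, for a fixed $b=(b_0,0,\dots)$, the bound on the fourth conditional moment and $N^d\le n$ give

$$E\|\hat A_jb\|^2\le C(1+N_j^d/n)\|b_0\|^2\le C2^{dj}\|b_0\|^2 .$$

The function $\hat w$ is independent of $\hat A_j$, and $E\|\hat w-\Pi_Nw\|^2\le CN^{d+2}/n=C\rho$. Since $\sum_j\eta_j^22^{dj}\le CN^{-d}$, (A.4) follows. ∎

**Lemma 3.** *For $n\ge6$ and $1\le j\le J$,*

$$\|R_j\hat A_j\|\le\lambda_j^{1/2},\qquad\|\Gamma(R_j)\|\le CM,\qquad\|\Gamma(R_j\hat A_j)\|\le CM\lambda_j^{1/2}.$$

*Proof.* Drop the index $j$, and number the observations so that $I_3=\{1,\dots,n_0\}$. On $\mathcal E\oplus\mathcal H$ consider the skew-adjoint operators

$$\mathcal D_i=\lambda^{-1/2}\begin{pmatrix}0&a(Z_i)\\-a(Z_i)^*&0\end{pmatrix},\qquad\mathcal B=\frac1{n_0}\sum_{i=1}^{n_0}\mathcal D_i,\qquad\mathcal B_-=\mathcal B-\frac{\mathcal D_1}{n_0}.$$

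The inverses $F=(I+\mathcal B)^{-1}$ and $F_-=(I+\mathcal B_-)^{-1}$ have norm at most one. The upper row of blocks of $F$ is $(R,\,-\lambda^{-1/2}R\hat A)$. This proves the first claim and reduces the other two to $\|\Gamma(F)\|\le CM$.

Define $\Psi$ on $\mathcal H$ by $(\Psi b)_l=ub_l+2Mwb_{l-1}$, with $b_{-1}=0$. Then $\psi\Phi_b=\Phi_{\Psi b}$, and $\|\Psi\|\le CM$ by (3.1). With $\mathcal M=\operatorname{diag}(0,\Psi)$, this means that

$$\psi(Z_1)\mathcal D_1=\mathcal D_1\mathcal M+\mathcal M^*\mathcal D_1.\tag{A.5}$$

By symmetry, and because $F_-$ is independent of $Z_1$, we have $\Gamma(F)=n_0E[\psi(Z_1)(F-F_-)]$. The resolvent identity gives

$$F-F_-=-n_0^{-1}F_-\mathcal D_1F_-+n_0^{-2}F_-\mathcal D_1F\mathcal D_1F_- .$$

Whenever $\mathcal D_1\ne0$ we have $|\psi(Z_1)|\le CM$. So the second term contributes at most $CM\,E\|\mathcal D_1\|^2/n_0\le CM$ to $\|\Gamma(F)\|$, by (A.1).

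Put $\bar{\mathcal D}=E\mathcal D_1$. By (A.5), the first term contributes the operator

$$-E\big[F_-(\bar{\mathcal D}\mathcal M+\mathcal M^*\bar{\mathcal D})F_-\big].\tag{A.6}$$

We have $\bar{\mathcal D}=\frac{n_0}{n_0-1}E\mathcal B_-$ and $F_-\mathcal B_-=\mathcal B_-F_-=I-F_-$. Hence both $\|F_-\bar{\mathcal D}\|$ and $\|\bar{\mathcal D}F_-\|$ are at most $4+2\|\mathcal B_--E\mathcal B_-\|$. This variable has bounded expectation by (A.1), so (A.6) has norm at most $CM$. ∎

**Lemma 4.** *For the prior of section 3, with $\epsilon$ small, $n$ large and $0<h\le1/N$, every estimator with finite average risk satisfies (3.8).*

*Proof.* We use the integration by parts behind the multivariate van Trees inequality [Gill and Levit (1995)] and keep its remainder. We treat the first coordinate. The same argument, with the same prior, applies to each of the others.

Put $\omega_1=m_\theta(1-m_\theta)Df_\theta$ and $\omega_2=-f_\theta Dm_\theta$. Then

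$$\psi_\theta=\frac{y-m_\theta}{m_\theta(1-m_\theta)}\,\omega_1+\omega_2-\int\omega_2f_\theta .\tag{A.7}$$

Let $\Theta(\theta)$ be the vector field with components $\Theta_{i\nu}=\langle\omega_i,e_\nu\rangle$, $|\nu|\le N_*$. Let $p_\theta$ and $p$ be the densities of $P_\theta$ and $P$. The derivative $\varsigma_\theta$ of $\log p_\theta$ along $\Theta$ is given by (A.7) with $\Pi_{N_*}\omega_i$ in place of $\omega_i$.

The functions $\omega_i$ are bounded in $C^{\alpha-d-2}$, so for all $\nu$

$$|\langle\omega_i,e_\nu\rangle|\le C(1+|\nu|)^{d+2-\alpha}.\tag{A.8}$$

Consequently $|\varsigma_\theta-\psi_\theta|\le CN_*^{2d+2-\alpha}\le CN^{-t}$.

The difference $p-p_\theta$ does not depend on $\theta$. So the derivative of $\log p$ along $\Theta$ is $\varsigma=\varsigma_\theta p_\theta/p$, and $E_P\varsigma=0$. Where $p>0$ we have $|p_\theta/p-1|\le Ch^s$ and $|\psi-\psi_\theta|\le Ch^t$, and therefore

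$$|\varsigma-\psi|\le CN^{-t}.\tag{A.9}$$

By bilinearity, the derivative of $\delta$ along $\Theta$ is $E_P(\psi\varsigma)$.

Let $\varpi$ be the prior density of $\theta$, and put $\mathcal I=\mathbb E[\operatorname{div}(\varpi\Theta)/\varpi]^2$. The expression in brackets is a sum of $O(N_*^d)$ terms

$$\frac{\partial\Theta_{i\nu}}{\partial\theta_{i\nu}}+\Theta_{i\nu}\frac{\partial\log\varpi}{\partial\theta_{i\nu}}.$$

The first summand is bounded, because

$$\partial\omega_1/\partial\theta_{1\nu}=(1-2m_\theta)e_\nu Df_\theta,\qquad \partial\omega_2/\partial\theta_{2\nu}=(e_\nu-\langle e_\nu,f_\theta\rangle)\,\omega_2 .$$

The second has root mean square at most $CN_*^{d+2}$, by (A.8) and the finite Fisher information of the $\cos^2$ density. Hence $\mathcal I\le CN_*^{4d+4}=CN$.

Set

$$\Lambda=\sum_{i=1}^n\varsigma(Z_i)+\frac{\operatorname{div}(\varpi\Theta)}{\varpi}.$$

The density $\varpi$ vanishes on the boundary of its support. Integrating by parts in $\theta$, with the signs and the data fixed, we get $\mathbb E[(T-\delta)\Lambda]=\mathbb E(\psi\varsigma)$. Also $\mathbb E\Lambda^2=n\,\mathbb E\varsigma^2+\mathcal I$. It follows that

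$$\mathbb E(T-\delta-\Lambda/n)^2=\mathbb E(T-\delta)^2-\mathbb E\psi^2/n+\varepsilon_n,\qquad\mathbb E(\Lambda/n-\bar\psi)^2=\varepsilon_n,$$

where, by (A.9),

$$\varepsilon_n=\frac{\mathbb E(\varsigma-\psi)^2}n+\frac{\mathcal I}{n^2}\le C\Big(\frac{N^{-2t}}n+\frac N{n^2}\Big)\le CN^{-d/2}r_n .$$

Applying $(x+y)^2\le2x^2+2y^2$ and summing over the coordinates gives (3.8). ∎

## References

Bickel, P.J. and Y. Ritov, 1988, Estimating integrated squared density derivatives: Sharp best order of convergence estimates, Sankhyā A 50, 381–393.

Birgé, L. and P. Massart, 1995, Estimation of integral functionals of a density, Annals of Statistics 23, 11–29.

Cattaneo, M.D., R.K. Crump, and M. Jansson, 2010, Robust data-driven inference for density-weighted average derivatives, Journal of the American Statistical Association 105, 1070–1083.

Cattaneo, M.D., M.H. Farrell, M. Jansson, and R.P. Masini, 2024, Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators, arXiv:2301.00277.

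Cragg, J.G., 1983, More efficient estimation in the presence of heteroscedasticity of unknown form, Econometrica 51, 751–763.

Dalalyan, A.S., G.K. Golubev, and A.B. Tsybakov, 2006, Penalized maximum likelihood and semiparametric second-order efficiency, Annals of Statistics 34, 169–201.

Derumigny, A. and J. Schmidt-Hieber, 2023, On lower bounds for the bias-variance trade-off, Annals of Statistics 51, 1510–1533.

Gill, R.D. and B.Y. Levit, 1995, Applications of the van Trees inequality: A Bayesian Cramér–Rao bound, Bernoulli 1, 59–79.

Golubev, G.K. and W. Härdle, 2000, Second order minimax estimation in partial linear models, Mathematical Methods of Statistics 9, 160–175.

Härdle, W. and A.B. Tsybakov, 1993, How sensitive are average derivatives?, Journal of Econometrics 58, 31–48.

Laurent, B., 1996, Efficient estimation of integral functionals of a density, Annals of Statistics 24, 659–681.

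Low, M.G., 1995, Bias-variance tradeoffs in functional estimation problems, Annals of Statistics 23, 824–835.

Newey, W.K., F. Hsieh, and J.M. Robins, 2004, Twicing kernels and a small bias property of semiparametric estimators, Econometrica 72, 947–962.

Newey, W.K. and J.M. Robins, 2018, Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138.

Nishiyama, Y. and P.M. Robinson, 2000, Edgeworth expansions for semiparametric averaged derivatives, Econometrica 68, 931–979.

Powell, J.L., J.H. Stock, and T.M. Stoker, 1989, Semiparametric estimation of index coefficients, Econometrica 57, 1403–1430.

Powell, J.L. and T.M. Stoker, 1996, Optimal bandwidth choice for density-weighted averages, Journal of Econometrics 75, 291–316.

Robinson, P.M., 1987, Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form, Econometrica 55, 875–891.
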